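# Sharp Privacy and Communication Thresholds for Distributionally Robust Federated Learning and Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers holding shifted or unreliable datasets can protect a shared model by training it against every distribution whose average transport cost to their $K$ datasets is within a budget. This constraint couples the workers. We determine how far the budget must be relaxed if the data are to stay local. For costs that are the $p$th power of a norm, the answer is the factor $(1+(K-1)3^p)/K$, which equals $3-2/K$ for the 1-Wasserstein distance. At this factor, a simple method is differentially private and uses a number of bits independent of the number of workers, the sample size, and the data dimension. Below it, no private protocol, however interactive, guarantees a small constant error unless the sample size is exponential in the dimension. With logarithmically many workers, any fixed factor below $3^p$ forces even a non-private protocol to transmit a constant fraction of all the bits in all the datasets. The same technique gives a sharp threshold for Euclidean Wasserstein barycenters: announcing one data point achieves approximation factor two, while every smaller factor requires polynomial communication.

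## I. Introduction

Hospitals, utilities, and banks often wish to train a common model without pooling their records. Their datasets differ from one another, and none need represent the data on which the model will be used. A natural response is to treat the deployment distribution as unknown but close to all local datasets at once, and to minimize the worst-case loss. Such a formulation is useful only if it can be solved without moving or exposing the data.

For one dataset, Wasserstein robustness reduces by duality to perturbing each sample separately [2], [3]. Sadeghi, Wang, Ma, and Giannakis [1] proposed a federated version that bounds the sum of the transport costs to the local datasets. Their distributionally robust federated learning (DRFL) algorithm minimizes a surrogate that separates across workers. The same ambiguity set appears in [4]. Intersections of local Wasserstein balls are studied in [5], which gives centralized algorithms and an NP-hardness result. Other federated work, including recent private and communication-efficient methods, uses a ball around the pooled data [6] or mixtures of local balls [7]–[9]. These sets do not require one distribution to be close to several datasets simultaneously, so they leave the federated solvability of the coupled problem open.

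At the smallest feasible budget, the coupled ambiguity set consists of the Wasserstein barycenters of the datasets [10]. Distributed barycenter algorithms exchange vectors indexed by a prescribed support [11], [12]. Barycenters are NP-hard to compute when $K$ grows [13], but this says nothing about communication. The communication lower bounds in [14], [15] concern transport between a single pair of distributions. To our knowledge, no sharp threshold was known for either the coupled learning problem or the barycenter problem.

This paper finds both thresholds. With $N$ samples per worker, its contributions are as follows.

- **An exact threshold.** The DRFL surrogate solves the coupled problem up to the budget factor $C_1=(1+(K-1)3^p)/K$, and it can be minimized privately with few bits. For every $K\ge2$, no smaller factor can be guaranteed by a private protocol, or by one with dimension-free communication (Theorems 1–3).
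- **An all-or-nothing law.** For any fixed factor below $3^p$ and at least logarithmically many workers, the communication complexity with $b$-bit samples is $\Theta(KNb)$ (Corollary 1).
- **A threshold of two for Euclidean barycenters.** Every factor below two requires $N^{\Omega(1)}$ bits in dimension $O(\log N)$, and the exponent tends to one as the factor tends to one (Theorem 4).

Section II formulates the problem, and Section III gives the algorithm. Section IV presents the matching lower bounds, and Section V treats barycenters. Section VI concludes. Proofs are in the Appendix.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a function $g$ on a finite set, $\langle g\rangle$ is its uniform average. A *density* satisfies $g\ge0$ and $\langle g\rangle=1$, and its relative entropy is $\mathrm{Ent}(g)=\langle g\ln g\rangle$.

## II. Problem Statement

Each of $K\ge2$ workers stores $N$ samples from a compact set $\mathcal Z\subset\mathbb R^d$. Let $\widehat P_k$ be the empirical distribution at worker $k$. Fix a norm and $p\ge1$, and let $W_c$ be the optimal transport cost for $c(z,\zeta)=\|z-\zeta\|^p$. Define
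$$D(P):=\frac1K\sum_{k=1}^K W_c(P,\widehat P_k),\qquad D_*:=\min_P D(P).$$
The data are *feasible* for a budget $\rho>0$ if $D_*\le\rho$. The learning task is
$$\min_{\theta\in\Theta}\;R_\rho(\theta),\qquad R_\rho(\theta):=\sup_{P:\,D(P)\le\rho}\mathbb E_{\zeta\sim P}[\ell(\theta;\zeta)].\tag{1}$$
This is the federated problem of [1, Sec. V], with the sum normalized and the regularizer omitted.

**Assumption 1.** The set $\Theta\subset\mathbb R^m$ is convex and compact, with Euclidean diameter at most one. The loss $\ell:\Theta\times\mathcal Z\to[0,1]$ is continuous and convex in $\theta$. At every point it has a $\theta$-subgradient $\nabla_\theta\ell$ with entries in $[-1,1]$.

The separable surrogate behind DRFL, with an unrestricted multiplier, is
$$\bar R_\rho(\theta):=\inf_{\gamma\ge0}\Big\{\gamma\rho+\frac1K\sum_{k=1}^K\mathbb E_{z\sim\widehat P_k}\max_{\zeta\in\mathcal Z}\big[\ell(\theta;\zeta)-\gamma c(z,\zeta)\big]\Big\}.\tag{2}$$
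Let $\bar P:=K^{-1}\sum_k\widehat P_k$. For compact $\mathcal Z$, continuous $\ell$, and $\rho>0$, strong duality [2, Thm. 1] states that
$$\bar R_\rho(\theta)=\sup\{\mathbb E_P[\ell(\theta;\zeta)]:W_c(P,\bar P)\le\rho\}.\tag{3}$$

*Remark 1.* The surrogate is presented in [1] as equivalent to (1), but the two differ. Take $\mathcal Z=[-2,2]$, $p=2$, $\rho=1$, and two workers with distributions $\delta_{-1}$ and $\delta_1$. Only $\delta_0$ is admissible in (1), whereas (3) admits $(\delta_{-2}+\delta_2)/2$. The loss $\zeta^2/4$ gives $R_1=0$ and $\bar R_1=1$.

The example concerns one surrogate. To ask whether any method can do better, we need a general model of federated computation.

**Definition 1.** In a *protocol*, workers write bits on a board visible to everyone, including the server. Public coins and the bits written so far determine who writes next and when to stop. A bit may also depend on its writer's data and private coins, which are independent across workers. The protocol stops almost surely. Its output is a function of the *view*, meaning the public coins and the written string $\tau$. It *uses $B$ bits* if it never writes more than $B$.

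Local computation and the number of rounds are unrestricted.

**Definition 2.** A protocol is *$(\epsilon,\delta)$-private* if $\Pr[\text{view}\in E]\le e^\epsilon\Pr'[\text{view}\in E]+\delta$ for every event $E$ and every two inputs that differ in one sample of one worker.

**Definition 3.** For $C\ge1$, a protocol is *$(C,\alpha)$-accurate* if, on all feasible data, its output satisfies
$$\mathbb E[R_\rho(\hat\theta)]\le\min_{\theta\in\Theta}R_{C\rho}(\theta)+\alpha.$$

The case $C=1$ solves (1). A larger $C$ compares the model with the best one facing a stronger adversary, as in tolerant robust learning [16]. The relevant factors are
$$C_t:=\frac{t+(K-t)3^p}{K},\qquad 1\le t<K.\tag{4}$$

**Proposition 1.** For feasible data and every $\theta$, it holds that $R_\rho(\theta)\le\bar R_\rho(\theta)\le R_{C_1\rho}(\theta)$.

*Proof:* See Appendix A.

## III. One-Bit Distributionally Robust Federated Learning

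Proposition 1 shows that minimizing (2) achieves the factor $C_1$. Following [1], we update the model and the multiplier together. Unlike [1], we solve the local maximization exactly. Each gradient is replaced by one random bit, a familiar device in local privacy [17].

Fix $\alpha\in(0,1]$ and set $G=2/\alpha$. Write $u=\gamma\rho$, and let $\bar\theta=(\theta,u)$ range over $\bar\Theta:=\Theta\times[\alpha/2,1]$. For a sample $z$, let $\zeta_*$ maximize $\ell(\theta;\zeta)-uc(z,\zeta)/\rho$, and put
$$\psi(\bar\theta;z):=\big(\nabla_\theta\ell(\theta;\zeta_*),\;1-c(z,\zeta_*)/\rho\big).$$
Maximizers and subgradients are selected by a fixed rule.

> **Algorithm 1: One-bit DRFL**
>
> **Input:** $\bar\theta^1\in\bar\Theta$ and a number of rounds $T$.
>
> For $s=1,\dots,T$:
> 1. Public coins select $k\in[K]$ and $i\in[m+1]$ uniformly.
> 2. Worker $k$ computes entry $i$ of $\mathbb E_{z\sim\widehat P_k}\psi(\bar\theta^s;z)$, denoted by $y$. It writes a random sign $\chi_s$ with mean $y/(2G)$.
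> 3. Everyone sets $\bar\theta^{s+1}=\mathrm{Proj}_{\bar\Theta}(\bar\theta^s-\sqrt{2/T}\,\chi_s e_i)$, where $e_i$ is the $i$th coordinate vector.
>
> **Output:** $\hat\theta=T^{-1}\sum_{s=1}^T\theta^s$.

### A. Convergence and privacy of one-bit DRFL

**Theorem 1.** Under Assumption 1, Algorithm 1 with $T=\lceil128(m+1)^2/\alpha^4\rceil$ is $(C_1,\alpha)$-accurate, uses $T$ bits, and is $(2T/N,0)$-private.

The proof is in Appendix B. Neither the bit count nor the sample size needed for a given $\epsilon$ depends on $K$ or $d$. The next section shows that the factor $C_1$ cannot be lowered.

## IV. Limits of Federated Protocols

### A. Hiding agreement among workers

Let $\Omega_1,\dots,\Omega_K$ be finite sets, let $\pi$ be a distribution on their product, and let $\kappa\in(0,1)$. Consider an array with $n$ independent rows in this product, and give column $k$ to worker $k$.

- In the *null* array, every row is uniform.
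- In the *planted* array, the first $\lceil(1-\kappa)n\rceil$ rows have law $\pi$ and the rest are uniform.

Each worker privately shuffles its column before running the protocol. Shuffling preserves accuracy, privacy, and the bit count. Let $\mathrm{Adv}$ be the total variation distance between the views under the two arrays.

**Lemma 1.** For every protocol there are random densities $g_k$ on $\Omega_k$ such that
$$\mathrm{Adv}\le n\,\mathbb E\Big(1-\mathbb E_{a\sim\pi}\prod_k g_k(a_k)\Big)_+.\tag{5}$$
If the protocol uses $B$ bits, then for every real $r\ge1$,
$$\mathbb E\Big(\sum_k\mathrm{Ent}(g_k)\Big)^r\le\Big(\frac{B+r}{\kappa n}\Big)^r.\tag{6}$$
If it is $(\epsilon,\delta)$-private with respect to array entries, then $\mathbb E\langle(g_k-e^\epsilon)_+\rangle\le\delta$ for all $k$.

*Proof:* See Appendix C.

The one-sided form of (5) is essential. A rare view may expose a planted row and have an enormous likelihood ratio, but only ratios below one enter the bound. We choose $\pi$ so that planting one row changes the view by much less than $1/n$. Nearly all rows can then be planted unnoticed.

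The factorization and entropy arguments come from set disjointness [18], including its small-advantage analysis [19]. Factorization is applied to privacy in [20], and a related planted problem arises in multiparty triangle testing [21].

To connect this test with learning, take a continuous $f:\mathcal Z\to[0,1]$ and $v\in(0,1)$. Set
$$\Theta=[0,1],\qquad\ell(\theta;\zeta)=\theta f(\zeta)+(1-\theta)v,\qquad F_\rho:=\sup_{D(P)\le\rho}\mathbb E_Pf.\tag{7}$$
This loss satisfies Assumption 1. It describes a choice between a fixed predictor with loss $f$ and abstention at price $v$.

**Lemma 2.** Let each worker form its dataset from its column, and let $\Delta\in(0,1)$. Suppose that every array gives feasible data, that $F_\rho\ge v+\Delta$ for every planted array, and that $F_{C\rho}\le v-\Delta$ with probability at least $2/3$ for the null array. Then every $(C,\Delta^2/4)$-accurate protocol for (7) has $\mathrm{Adv}\ge\Delta/4$.

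*Proof:* See Appendix D.

### B. Communication

A *$b$-bit instance* is a problem of the form (7) with
$$\mathcal Z=[-2,2]^d,\qquad d=O(K^2b),\qquad c(z,\zeta)=\|z-\zeta\|_\infty^p,\qquad\rho=1,$$
in which each worker's samples come from a public dictionary of $2^b$ sign vectors. Uploading all data costs $KNb$ bits and solves such an instance exactly.

**Theorem 2.** Let $1\le t<K$ and $1\le C<C_t$. Set $\kappa=(1-C/C_t)/4$ and $r=\lceil(t+1)/2\rceil$. For every $N$ and every integer
$$b\ge\max\Big\{24\log_2\frac{16KN}{\kappa},\ \frac{6100K}{\kappa^2(t+1)}\Big\},$$
there is a $b$-bit instance with a $(p/\kappa)$-Lipschitz $f$ on which every $(C,\kappa^2/4)$-accurate protocol needs at least
$$\frac{\kappa^2}{13000}\,\frac{(t+1)^2}{K}\,b\,N^{1-1/r}\tag{8}$$
bits.

The proof is in Appendix E. For $t=1$, the theorem rules out dimension-free communication at every factor below $C_1$. For $t=2$, the bound is already of order $b\sqrt N$. For $t$ proportional to $K$, it becomes tight.

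**Corollary 1.** Fix $p$ and $1\le C<3^p$. There are constants $\alpha,A>0$ with the following property. For $K\ge A$ and $b\ge A\log(KN)$, some $b$-bit instance requires $KbN^{1-A/K}/A$ bits for $(C,\alpha)$-accuracy. If also $K\ge\log N$, its communication complexity is $\Theta(KNb)$.

To see this, set $\beta=(3^p-C)/(2(3^p-1))$ and $t=\lfloor\beta K\rfloor$. Then $C_t\ge(3^p+C)/2$, so $\kappa$ is bounded below. Also $t+1\ge\beta K$ and $1/r\le2/(\beta K)$, and (8) gives the claim.

### C. Privacy

**Theorem 3.** Let $1\le C<C_1$ and $\kappa=(1-C/C_1)/4$. For every $N$, every $\epsilon\ge0$, and every integer
$$b\ge\max\Big\{24\log_2\frac{16KN}{\kappa},\ 35K\max\{\epsilon,1\}\Big\},$$
there is a $b$-bit instance on which no protocol is both $(C,\kappa^2/4)$-accurate and $(\epsilon,\delta)$-private with $\delta<\kappa/(8KN)$.

The proof is also in Appendix E, and it places no limit on communication. For fixed $K$, $\epsilon>0$, and a small fixed error, the sample size needed for private learning thus jumps from $O(1)$ at $C_1$ to $2^{\Omega(d)}$ below $C_1$.

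*Remark 2 (Trusted curator).* The threshold is caused by federation. For any $C>1$, the function
$$\max_P\Big\{\mathbb E_P[\ell(\theta;\zeta)]-\frac{(D(P)-\rho)_+}{(C-1)\rho}\Big\}$$
lies between $R_\rho(\theta)$ and $R_{C\rho}(\theta)$ on feasible data. On a $b$-bit instance, one sample changes it by at most $4^p/((C-1)KN)$. A curator can apply the exponential mechanism [22] on a grid of $[0,1]$ and obtain vanishing error at every $C>1$, uniformly in $d$.

*Remark 3 (Intersections of balls).* Theorems 2 and 3 also hold for the ambiguity set $\{P:\max_kW_c(P,\widehat P_k)\le\rho\}$ of [5]. The distributions exhibited in the proof satisfy each of the $K$ constraints. The upper bound for null data can only decrease when the set shrinks.

## V. Federated Wasserstein Barycenters

Now let $c(z,\zeta)=\|z-\zeta\|_2^2$, with data in the Euclidean unit ball. Writing down a whole barycenter is expensive for the trivial reason that its support may be large. We therefore ask for only one sample from it.

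**Definition 4.** A *$C$-sampler* is a protocol that outputs a point of $\mathbb R^d$ whose law $Q$ satisfies $D(Q)\le CD_*$ on every input.

Having a random worker announce a random sample gives a 2-sampler; see, e.g., [23] for bounds of this kind. Indeed, couple an optimal $\zeta$ with samples $z_k\sim\widehat P_k$, and let $\bar z$ be their mean. Then
$$D(\bar P)\le\frac1{K^2}\sum_{k,k'}\mathbb E\|z_k-z_{k'}\|_2^2=\frac2K\sum_k\mathbb E\|z_k-\bar z\|_2^2\le2D_*.$$

**Theorem 4.** Each statement below holds for infinitely many $N$, in dimension $d=O(\log N)$, with samples from a public dictionary of size $N^{O(1)}$. Implied constants depend only on $l$ or $j$.

1. For every integer $l\ge3$ and $K=l^2+1$, every $(2-2/l)$-sampler needs $N^{\Omega(1)}$ bits.
2. For every integer $j\ge4$ and $K=4j^2+1$, every $(1+1/(8j^2))$-sampler needs $\Omega(N^{1-3/j})$ bits.

On these inputs, factor two costs $O(\log N)$ bits. Since $K$ is constant, a central machine could find an exact barycenter by a linear program of polynomial size. The obstacle is communication alone.

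The proof, given in Appendix G, combines Lemma 1 with the next inequality. It is a one-sided entropy counterpart of the role that pairwise independence plays in [24].

**Lemma 3.** Let $1\le j<K$, and suppose that any $j$ coordinates of $\pi$ are independent and uniform. There is a constant $A_K$, depending only on $K$, such that all densities satisfy
$$1-\mathbb E_\pi\prod_kg_k\le A_K\Big(\sum_k\mathrm{Ent}(g_k)\Big)^{(j+1)/2}.$$

*Proof:* See Appendix F.

The construction also shows that (1) is hard in the most regular setting of [1], where the cost is strongly convex and every local maximization is concave.

**Corollary 2.** For every $1\le C<3/2$, there are $K$ and $\alpha>0$ such that, for infinitely many $N$, $(C,\alpha)$-accuracy requires $N^{\Omega(1)}$ bits. This holds with squared Euclidean cost, $d=O(\log N)$, and a loss that is affine in each of $\theta$ and $\zeta$.

The proof is in Appendix H.

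## VI. Conclusions

The coupled federated problem cannot in general be solved privately or with little communication. Its separable surrogate, however, has the best budget factor available under either requirement over general norms. With logarithmically many workers, improving on $3^p$ by any fixed amount costs as much as uploading the data, up to a constant. For Euclidean barycenters, the corresponding threshold is two.

The lower bounds concern worst-case datasets, and the privacy bound does not cover cryptographic secure computation. The exact learning threshold for the Euclidean norm remains open, as does the exact exponent of $N$ for fixed $K$.

## VII. Appendix

### A. Proof of Proposition 1

Mixing optimal couplings gives $W_c(P,\bar P)\le D(P)$. Together with (3), this proves the first inequality.

For the second, let $W_c(P,\bar P)\le\rho$. View an optimal coupling as a Markov kernel from $\bar P$ to $P$, and let $Q_k$ be the image of $\widehat P_k$ under it. Then $P=K^{-1}\sum_kQ_k$, and the numbers $x_k:=W_c(Q_k,\widehat P_k)$ have average at most $\rho$. By feasibility, there is a $Q$ for which the numbers $y_k:=W_c(Q,\widehat P_k)$ also have average at most $\rho$.

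Since $W_c^{1/p}$ is a metric, $W_c(Q_k,\widehat P_{k'})\le3^{p-1}(x_k+y_k+y_{k'})$. Applying this to the pairs $k\ne k'$ yields
$$D(P)\le\frac1{K^2}\sum_{k,k'}W_c(Q_k,\widehat P_{k'})\le\frac\rho K+\frac{K-1}K3^p\rho=C_1\rho.\qquad\blacksquare$$

### B. Proof of Theorem 1

Let $J(\theta,u)$ be the expression in braces in (2) at $\gamma=u/\rho$. It is jointly convex, and $\mathbb E_{\bar P}\psi$ is a subgradient.

We have $J(\theta,u)\ge u$ and $J(\theta,0)\le1$, so the infimum in (2) may be restricted to $u\le1$. Since $J(\theta,u)-u$ is nonincreasing in $u$,
$$\min_{\bar\Theta}J\le\min_\Theta\bar R_\rho+\alpha/2.$$
Comparing $\zeta_*$ with $z$ gives $c(z,\zeta_*)/\rho\le1/u\le G$. Hence every entry of $\psi$ lies in $[-G,G]$.

Given the past, $2G(m+1)\chi_se_i$ is an unbiased subgradient of $J$. The squared diameter of $\bar\Theta$ is at most two. Expanding the squared distance to a minimizer and telescoping, with step $\eta=\sqrt{2/T}$, gives
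$$\frac1T\sum_s\mathbb E J(\bar\theta^s)-\min_{\bar\Theta}J\le2G(m+1)\Big(\frac1{\eta T}+\frac\eta2\Big)\le\frac\alpha2.$$
Convexity, the bound $\bar R_\rho(\theta)\le J(\theta,u)$, and Proposition 1 now give accuracy.

Each value of each sign has conditional probability at least $1/4$. Replacing one sample changes that probability by at most $1/(2N)$. The likelihood ratio of the view is therefore at most $(1+2/N)^T\le e^{2T/N}$. $\blacksquare$

### C. Proof of Lemma 1

Let $\mathbb P_i$ describe the execution in which the first $i$ rows have law $\pi$ and the rest are uniform. By the triangle inequality, there is an $i<\lceil(1-\kappa)n\rceil$ for which the views under $\mathbb P_i$ and $\mathbb P_{i+1}$ are at distance at least $\mathrm{Adv}/n$. Fix this $i$, and note that $n-i\ge\kappa n$. Let $V$ consist of the public coins and the first $i$ rows. It has the same law in both executions.

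Condition on $V$, and let $X_k$ be the remaining $n-i$ entries of column $k$. Private coins are independent, so the probability of writing $\tau$ factors as $\prod_kp_k(\tau,X_k)$ with $0\le p_k\le1$. Because of the shuffle, $p_k$ is symmetric in the entries of $X_k$. Let $\bar p_k$ be its average over uniform $X_k$. Then $\mathbb P_i(\tau\mid V)=\prod_k\bar p_k$.

Draw $(V,\tau)$ from $\mathbb P_i$. The posterior density of $X_k$ is $p_k/\bar p_k$. By symmetry, all its entries have the same marginal density, which we take as $g_k$.

Under $\mathbb P_{i+1}$, only the law of row $i+1$ changes. Thus
$$\frac{\mathbb P_{i+1}(\tau\mid V)}{\mathbb P_i(\tau\mid V)}=\mathbb E_{a\sim\pi}\prod_kg_k(a_k).$$
The total variation distance between the two laws of $(V,\tau)$ is the expected positive part of one minus this ratio. This proves (5).

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore
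$$(n-i)\,\mathrm{Ent}(g_k)\le\mathrm{Ent}(p_k/\bar p_k)\le\ln(1/\bar p_k).$$
Summing over $k$ gives $\kappa n\sum_k\mathrm{Ent}(g_k)\le Y:=-\ln\mathbb P_i(\tau\mid V)$. Given $V$, there are at most $2^B$ possible strings, so $\Pr[Y>B+y]\le e^{-y}$ for $y\ge0$. Consequently, $(\mathbb EY^r)^{1/r}\le B+\Gamma(r+1)^{1/r}\le B+r$, which proves (6).

Finally, let $\nu$ be the law of $(V,\tau)$ under $\mathbb P_i$. Let $\nu_a$ be its law given that entry $(i+1,k)$ equals $a$, so that $g_k(a)=d\nu_a/d\nu$. Apply privacy with all other entries fixed. Averaging over those entries and over the replacement value gives $\nu_a(E)\le e^\epsilon\nu(E)+\delta$ for all $E$. The choice $E=\{g_k(a)>e^\epsilon\}$ yields $\mathbb E(g_k(a)-e^\epsilon)_+\le\delta$. Averaging over $a$ completes the proof. $\blacksquare$

### D. Proof of Lemma 2

For the loss (7), $R_\rho(\theta)=v+\theta(F_\rho-v)$. On planted data, comparison with $\theta=0$ gives $\Delta\,\mathbb E\hat\theta\le\Delta^2/4$.

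On null data with $F_{C\rho}\le v-\Delta$, comparison with $\theta=1$ gives
$$v-\mathbb E\hat\theta\le\mathbb ER_\rho(\hat\theta)\le v-\Delta+\Delta^2/4,$$
so $\mathbb E\hat\theta\ge3\Delta/4$. The mean output is thus at least $\Delta/2$ for the null array and at most $\Delta/4$ for the planted one. Since $\hat\theta\in[0,1]$, the claim follows. $\blacksquare$

### E. Proof of Theorems 2 and 3

For Theorem 3, take $t=r=1$. In both cases, set
$$U=2^b,\quad\Omega_k=[U],\quad n=N,\quad L=\lceil U^{3(t+1)/4}\rceil,\quad M=U^{(t+1)/(48K)}.$$
The hypotheses imply
$$U^{1/24}\ge\frac{16KN}\kappa,\qquad\ln M\ge\frac{b(t+1)}{70K}\ge1.\tag{9}$$
Checking the two parities of $t$ also gives $L/U^r\ge U^{(t+1)/12}$.

**Step 1: A sparse distribution that meets all large boxes.** Draw a list $H$ of $L$ independent uniform tuples from $[U]^K$, and let $\pi$ be uniform on this list. For a box $A_1\times\dots\times A_K$ of uniform measure $\mu>0$, the Chernoff lower-tail bound gives
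$$\Pr\Big[\pi(A_1\times\dots\times A_K)<\mu-\sqrt{2\mu KU/L}\Big]\le e^{-KU}.$$
There are at most $2^{KU}$ boxes, so we can fix $H$ for which none of these events occurs.

Let $\xi=U^{-1/24}$. Since $\sqrt{2\mu KU/L}\le\xi\mu+KU/(\xi L)$, integrating over level sets shows that any functions $0\le\varphi_k\le M_k$ satisfy
$$\mathbb E_\pi\prod_k\varphi_k\ge(1-\xi)\prod_k\langle\varphi_k\rangle-\frac{KU}{\xi L}\prod_kM_k.\tag{10}$$

**Step 2: Bounding the advantage.** Split each density as $g_k=\min\{g_k,M\}+(g_k-M)_+$, and put $\lambda_k=\langle(g_k-M)_+\rangle$. The second part is at most $U$, as is any density on $[U]$.

Expand $\prod_kg_k$. All terms are nonnegative, so we may keep only those that use the second part on a set $S$ with $|S|<r$. Applying (10) to each retained term gives
$$\mathbb E_\pi\prod_kg_k\ge(1-\xi)\sum_{|S|<r}\prod_{k\in S}\lambda_k\prod_{k\notin S}(1-\lambda_k)-\frac{K(2M)^KU^r}{\xi L}.$$
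The sum is the probability of fewer than $r$ successes in independent trials with probabilities $\lambda_k$. By a union bound, it is at least $1-(\sum_k\lambda_k)^r/r!$.

Since $(2M)^K\le M^{2K}=U^{(t+1)/24}$, the subtracted term is at most $KU^{-1/24}$. Combining this with (5) and (9),
$$\mathrm{Adv}\le\frac\kappa8+\frac N{r!}\,\mathbb E\Big(\sum_k\lambda_k\Big)^r.\tag{11}$$

**Step 3: The geometry.** We use a superimposed code [25]. Let $d=\lceil e(K+1)^2\ln(KU)\rceil$, which is $O(K^2b)$. For each $k\in[K]$ and $a\in[U]$, draw $z_k(a)\in\{\pm1\}^d$ with independent entries, each equal to $-1$ with probability $1/(K+1)$.

Fix $h\in[U]^K$ and a pair $(k,a)$ with $a\ne h_k$. With probability at least $1/(e(K+1))$, a given coordinate is $+1$ in all of $z_1(h_1),\dots,z_K(h_K)$ and $-1$ in $z_k(a)$. There are fewer than $(KU)^{K+1}$ choices of $(h,k,a)$. By a union bound, we can fix vectors for which such a coordinate always exists. These vectors form the dictionaries.

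Define the center $\zeta(h)$ to be $2$ on coordinates where all $z_k(h_k)$ equal $+1$, and $0$ elsewhere. Then
$$\|z_k(a)\|_\infty=1,\qquad\|z_k(a)-\zeta(h)\|_\infty=\begin{cases}1,&a=h_k,\\3,&a\ne h_k.\end{cases}\tag{12}$$
Worker $k$ turns each entry $a$ of its column into the sample $z_k(a)$. Every array gives feasible data, because $D(\delta_0)=1$. In (7), take
$$f(\zeta)=\Big(1-\frac p\kappa\min_{h\in H}\|\zeta-\zeta(h)\|_\infty\Big)_+,\qquad v=1-2\kappa.$$

**Step 4: The gap.** For a planted array, let $P$ place mass $1/N$ at the center of each planted row and the remaining mass at the origin. By (12), $W_c(P,\widehat P_k)\le1$ for all $k$. Hence $F_1\ge1-\kappa=v+\kappa$.

For the null array, the probability that some $h\in H$ has $h_k$ in column $k$ for at least $t+1$ workers is at most
$$L\binom K{t+1}\Big(\frac NU\Big)^{t+1}\le2\Big(\frac{KN}{U^{1/4}}\Big)^{t+1}\le\frac13.$$
Suppose this does not happen, and define
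$$\Phi(\zeta):=\frac1K\sum_k\min_{z\in\operatorname{supp}\widehat P_k}c(z,\zeta),\qquad\text{so that}\quad D(P)\ge\mathbb E_P\Phi.\tag{13}$$
If $f(\zeta)>0$, then $\zeta$ is within $\kappa/p$ of a center $\zeta(h)$ with $h\in H$. At least $K-t$ workers have all their samples at distance three from that center. The other workers' samples are at distance at least one. Thus $\Phi(\zeta)\ge(1-\kappa/p)^pC_t\ge(1-\kappa)C_t$. By (13),
$$F_C\le\frac{C}{(1-\kappa)C_t}=\frac{1-4\kappa}{1-\kappa}\le1-3\kappa=v-\kappa.$$
Lemma 2 gives $\mathrm{Adv}\ge\kappa/4$, and (11) becomes
$$\frac\kappa8\le\frac N{r!}\,\mathbb E\Big(\sum_k\lambda_k\Big)^r.\tag{14}$$

**Step 5: Privacy.** In Theorem 3, $r=1$ and $M\ge e^\epsilon$. Lemma 1 gives $\mathbb E\lambda_k\le\delta$, so (14) forces $\delta\ge\kappa/(8KN)$. This proves Theorem 3.

**Step 6: Communication.** In Theorem 2, $\ln M\ge32e/\kappa^2\ge2$. The function $g\ln g-g+1$ is nonnegative, and it is at least $(g\ln M)/2$ when $g\ge M$. Therefore $\lambda_k\le2\,\mathrm{Ent}(g_k)/\ln M$. Using (6) and $r!\ge(r/e)^r$ in (14),
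$$\frac\kappa8\le N\Big(\frac{2e(B+r)}{r\kappa N\ln M}\Big)^r,\qquad\text{so}\qquad B+r\ge\frac{\kappa^2}{16e}\,r\,N^{1-1/r}\ln M.$$
The last expression is at least $2r$, so $B$ is at least half of it. Substituting $r\ge(t+1)/2$ and (9) gives (8). $\blacksquare$

*Remark 4 (Euclidean version).* Choose $U$ unit vectors in dimension $O(b)$ with pairwise inner products at most $1/2$. Let $z_k(a)$ be the $a$th vector, placed in the $k$th of $K$ orthogonal subspaces, and set $\zeta(h)=\frac2K\sum_kz_k(h_k)$. Then $\|z_k(a)-\zeta(h)\|_2^2$ equals $1$ if $a=h_k$, and is at least $1+2/K$ otherwise. The proof therefore applies to the squared Euclidean cost, with $1+2/K$ replacing $3^p$ in (4). It also allows any smooth $f:\mathcal Z\to[0,1]$ that equals one at the centers of $H$ and vanishes beyond distance $\kappa/2$ from them. In particular, two workers cannot privately guarantee any factor below $3/2$, even for smooth losses and quadratic cost.

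### F. Proof of Lemma 3

Let $\varepsilon=\sum_k\mathrm{Ent}(g_k)$. The left side is at most one, so we may assume $3\varepsilon\le1$. Write $h_k=g_k(a_k)-1\ge-1$ and $h_S=\prod_{k\in S}h_k$. Order the values so that $|h_{(1)}|\ge\dots\ge|h_{(K)}|$, and set
$$Z=|h_{(1)}\cdots h_{(j)}|\,\min\{1,|h_{(j+1)}|\}.$$
We claim that, pointwise,
$$\prod_k(1+h_k)\ge\sum_{|S|\le j}h_S-2^KZ.\tag{15}$$
If $|h_{(j+1)}|\le1$, every omitted term of the expansion has magnitude at most $Z$. Otherwise, every retained term has magnitude at most $Z$, so the right side is nonpositive while the left side is nonnegative. This proves (15).

By $j$-wise independence, the sum in (15) has expectation one. With $\phi(h)=|h|\min\{1,|h|\}^{1/j}$, we have $Z\le\sum_{|S|=j}\prod_{k\in S}\phi(h_k)$. Using independence again,
$$1-\mathbb E_\pi\prod_kg_k\le2^K\sum_{|S|=j}\prod_{k\in S}\langle\phi(g_k-1)\rangle.$$

Let $\omega(h)=\min\{|h|,h^2\}$. The standard bound $(1+h)\ln(1+h)-h\ge h^2/(2+2h/3)$, valid for $h\ge-1$, gives $\langle\omega(g_k-1)\rangle\le3\varepsilon$. Since $\phi\le\omega^{(j+1)/(2j)}+\omega$, Jensen's inequality yields
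$$\langle\phi(g_k-1)\rangle\le2(3\varepsilon)^{(j+1)/(2j)}.$$
Multiplying $j$ such bounds proves the lemma. $\blacksquare$

### G. Proof of Theorem 4

Cosets of linear codes were used for transport lower bounds in [26], [14]. Here they hide a global agreement from every small group of workers.

**Step 1: The construction.** Fix integers $2\le w<K$ and $2\le j<K$. Call the $w$-element subsets of $[K]$ *blocks*, and let $\mathcal B_k$ be the set of blocks containing $k$. Put
$$s=|\mathcal B_k|=\binom{K-1}{w-1},\qquad\sigma=\frac{w-1}{K-1},\qquad r=(j-1)\sigma s.$$
Any two workers share $\sigma s$ blocks. Assume $r\le s$, and fix reals $r'>r$ and $\eta>0$. These parameters stay constant while a prime $q$ tends to infinity.

Let $\mathcal C$ be a Reed–Solomon code of dimension $r$ over $\mathbb F_q$, with one coordinate per block. Its restriction to any $r$ coordinates is a bijection onto $\mathbb F_q^r$. Let $\mathcal C_k$ be its restriction to $\mathcal B_k$, and set $\Omega_k=\mathbb F_q^{\mathcal B_k}/\mathcal C_k$. For a uniform assignment $x$ of symbols to all blocks, let $\pi$ be the law of
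$$\big(x|_{\mathcal B_k}+\mathcal C_k\big)_{k\in[K]}.$$

Any $j$ coordinates of $\pi$ are independent and uniform. To see this, fix $j$ workers and one member $k$ among them. This member shares at most $r$ blocks with the others. Condition on all symbols seen by the others, and add an independent uniform word of $\mathcal C_k$ to $x|_{\mathcal B_k}$. The added word makes the shared symbols jointly uniform. The remaining symbols are uniform and independent of them because of $x$. Hence the coset of worker $k$ is conditionally uniform, as required.

By Hoeffding's inequality for random sign vectors, there are unit vectors $\{e(a)\}_{a\in\mathbb F_q}$ in dimension $O(\eta^{-2}\log q)$ with pairwise inner products at most $\eta$. Map a word $y\in\mathbb F_q^{\mathcal B_k}$ to the unit vector whose component in block $I$ is $e(y_I)/\sqrt s$ if $I\in\mathcal B_k$, and zero otherwise.

Take $n=\lfloor q^{r'-r}\rfloor$. Each worker's dataset consists of the images of all words in its $n$ cosets, counted with multiplicity. Thus $N=nq^r=\Theta(q^{r'})$ and $d=O(\log N)$. The dictionary has at most $Kq^s=N^{O(1)}$ points.

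We will use the following identity for unit vectors:
$$\min_\zeta\frac1K\sum_k\|\zeta-z_k\|_2^2=\Big(1-\frac1K\Big)\Big(1-\frac{\sum_{k\ne k'}z_k^\top z_{k'}}{K(K-1)}\Big).\tag{16}$$

**Step 2: Planted data.** Consider a planted row generated by $x$. As $y$ ranges over $\mathcal C$, the tuples $((x+y)|_{\mathcal B_k})_k$ use each word of each of the row's cosets exactly once. Within each tuple, all pairwise inner products equal $\sigma$. Transport these tuples to their means and all unplanted samples to the origin. By (16),
$$D_*\le(1-1/K)(1-\sigma)+\kappa.\tag{17}$$

**Step 3: Null data.** Generate the cosets from independent uniform representatives. For a fixed choice of one row and one codeword per worker, the resulting $K$ words are independent and uniform.

Reveal their $Ks$ symbols one at a time. Let $X$ count those that repeat an earlier symbol in the same block. Each repetition has conditional probability at most $w/q$, so $\Pr[X\ge i]\le(2w)^{Ks}q^{-i}$ for every integer $i\ge0$. There are $N^K\le q^{Kr'}$ choices of words. Taking $i=\lfloor Kr'\rfloor+1$ shows that, with probability $1-o(1)$, every choice has $X\le Kr'$.

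A symbol occurring $a\ge1$ times in a block contributes $a-1$ to $X$. It also creates $a(a-1)\le w(a-1)$ ordered agreeing pairs. The average inner product in (16) is therefore at most
$$\sigma':=\frac{wr'}{(K-1)s}+\eta.$$
With $\Phi$ as in (13), it follows that with probability $1-o(1)$,
$$D_*\ge\min_\zeta\Phi(\zeta)\ge y_0:=(1-1/K)(1-\sigma').\tag{18}$$

**Step 4: A sampler gives a test.** Suppose $C<(1-\sigma')/(1-\sigma)$. Choose $\kappa>0$ so small that
$$y_1:=C\big[(1-1/K)(1-\sigma)+\kappa\big]<y_0,$$
and let $\Delta=(y_0-y_1)/2$.

Run a $C$-sampler to obtain $\zeta$. Each worker then announces the squared distance from $\zeta$ to its nearest sample, capped at $K$ and rounded down to a multiple of $\Delta$. This adds $O(1)$ bits.

Under (18), the average announcement is at least $y_0-\Delta$. The cap does not affect this, since one capped value makes the average before rounding at least $1\ge y_0$. On planted data, (13) and (17) give $\mathbb E\Phi(\zeta)\le y_1$. By Markov's inequality, the average then reaches $y_0-\Delta$ with probability at most $y_1/(y_1+\Delta)<1$.

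The extended protocol therefore has $\mathrm{Adv}=\Omega(1)$. Lemmas 1 and 3, with moment order $(j+1)/2$, give
$$\Omega(1)\le A_K\,n\Big(\frac{B+O(1)}{\kappa n}\Big)^{(j+1)/2}.$$
Consequently,
$$B=\Omega\big(n^{(j-1)/(j+1)}\big)=\Omega\big(N^{(1-r/r')(j-1)/(j+1)}\big).\tag{19}$$

**Step 5: Parameters.** For statement 1, take $j=2$, $K=l^2+1$, and $w=l^2-l+1$, so that $\sigma=1-1/l$. As $r'\downarrow r$ and $\eta\downarrow0$, we have $\sigma'\to\sigma(\sigma+l^{-2})$ and
$$\frac{1-\sigma'}{1-\sigma}\to1+\sigma^2>2-\frac2l.$$
Fix $r'$ and $\eta$ for which the ratio exceeds $2-2/l$. The exponent in (19) is positive.

For statement 2, take $w=2$, $K=4j^2+1$, and $r'=j^2$. Then $r=j-1$, $\sigma=1/(4j^2)$, and $\sigma'=\sigma/2+\eta$. For small $\eta$, the ratio exceeds $1+\sigma/2=1+1/(8j^2)$. The exponent in (19) is at least $(1-1/j)(1-2/j)\ge1-3/j$. $\blacksquare$

### H. Proof of Corollary 2

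Use the construction for statement 1 of Theorem 4, with $l>4/(3-2C)$, $\kappa=l^{-2}$, and $\rho=2/l$.

Every array gives feasible data. Indeed, two workers share exactly $r$ blocks, and each coset contains exactly one word for each pattern on those blocks. Pairing the cosets row by row and matching equal patterns gives $W_c(\widehat P_1,\widehat P_k)\le2(1-\sigma)=\rho$ for every $k$.

Append a coordinate $\zeta_0\in[0,1]$ that is zero on all samples, and take $f(\zeta)=\zeta_0$ in (7). This coordinate adds $\mathbb E_P\zeta_0^2$ to $D(P)$. Hence $F_{\rho'}=\min\{1,\sqrt{\rho'-D_*}\}$ for all $\rho'\ge D_*$.

On planted data, (17) gives $F_\rho^2\ge(1-1/l)/l$. On null data, (18) gives $D_*\ge(2-3/l)/l$ with probability $1-o(1)$, and then $F_{C\rho}^2\le(2C-2+3/l)/l$. By the choice of $l$, the second bound is strictly smaller than the first.

Lemma 2 therefore applies with $v$ and $\Delta$ independent of $N$. It gives $\mathrm{Adv}=\Omega(1)$ for $\alpha=\Delta^2/4$, and (19) follows as before. $\blacksquare$
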